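# Iterated learning creates compositional language from noise in linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated learning is proposed to explain how a language without structure becomes compositional, simply by being passed between learners who each hear a small part of it. Existing theory for neural learners shows that structure already present can survive transmission. Here we prove that transmission creates it. A uniformly random language over $2^n$ meanings is passed along a chain of linear networks, each of which hears $n^\alpha$ examples and produces discrete signals. If $\alpha>2$, almost every position in the signal turns into an exact marker of one feature of the meaning. This takes $(3/4+o(1))\,n/\ln n$ generations, and the markers then last for exponentially many. If $1<\alpha<2$, no marker appears for $\exp(n^c)$ generations, although a compositional language would be transmitted perfectly. Creating compositionality therefore takes quadratically many examples per generation, whereas keeping it takes linearly many. If $\alpha>4$ and speakers reinvent redundant positions at random, the language converges to a one-to-one pairing of positions with features.

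iterated learning | compositionality | transmission bottleneck | linear neural networks

> **Significance.** Languages build messages from reusable parts. Experiments and simulations suggest that such parts arise on their own when a language is repeatedly learned from limited data. We prove this for a simple neural learner that is able to memorize anything it hears. The proof determines how many generations are needed and how much each must hear. It also shows that a language can be easy to learn and still be out of evolution's reach.

In iterated learning (IL), each learner acquires a language from the previous one and teaches it to the next. The best known finding in this area is that arbitrary, holistic names gradually give way to signals whose parts stand for parts of the meaning. This has been observed with symbolic learners (1), neural networks (2–4) and people (5). The usual explanation is the transmission bottleneck: learners must speak about meanings which they never heard named.

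Jarvis et al. (6) recently solved the generational dynamics of linear networks. They showed that depth and early stopping remove weak modes of a dataset while preserving compositional ones. Their learners see every meaning and pass on real-valued outputs, so the singular vectors of the language never move. As they point out, the compositional structure must then be present at the start. Their analysis leaves open where it comes from.

We answer this question using their inputs and the same class of networks. We restore the two ingredients that they set aside, sampling of meanings and discreteness of signals, and begin from pure noise. To our knowledge, this gives the first proof that IL with neural learners turns a random language into an exactly compositional one in polynomially many generations. We first define the model and relate it to earlier work. We then state the results with short proof sketches. Complete proofs are in the *SI Appendix* below.

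## Iterated Learning with Discrete Signals and a Transmission Bottleneck

A meaning is a vector $x\in\{\pm1\}^n$ of $n$ features. A language is a map $F:\{\pm1\}^n\to\{\pm1\}^D$, and we call its $D$ coordinate functions *slots*.

**Definition 1:** A slot is a *morpheme* for feature $i$ if it equals $x_i$ on all $2^n$ meanings, or equals $-x_i$ on all of them. A language is *compositional* if every slot is a morpheme, and *expressive* if it is injective.

As in ref. 6, the network receives the features together with a noncompositional input identifying the meaning as a whole. Its input is $(x,\sqrt\kappa\,\mathbf 1_x)$, where $\mathbf 1_x\in\mathbb R^{2^n}$ is one-hot and $\kappa>0$ is fixed. In their notation, $\kappa=k_xr^2$.

The initial language $F_0$ is uniformly random. Fix $\alpha>1$ and put $m=\lceil n^\alpha\rceil$. Generation $g\ge1$ does three things.

1. It hears the signals of $F_{g-1}$ for $m$ independent uniform meanings.
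2. It fits them exactly with the linear map of minimum norm.
3. It defines $F_g$ as the sign of its output, with $\operatorname{sgn}0=1$.

Step 2 describes a linear network of any depth whose first layer starts at zero and which gradient descent trains to zero error. The rows of that layer stay in the span of the training inputs, and only one exact fit has rows in this span.

Consider one slot. Let $X\in\{\pm1\}^{m\times n}$ list the meanings heard, which are distinct except with exponentially small probability, and let $y$ list the slot's values. The weights on the features are

$$w=(X^TX+\kappa I)^{-1}X^Ty. \tag{1}$$

The noncompositional weights memorize the residual $y-Xw$. The learner thus repeats what it heard and says $\operatorname{sgn}(w\cdot x)$ for every other meaning. We call $\|y-Xw\|^2/m$ the *memorized share* of the slot.

Eq. 1 commutes with rotations of feature space. The learning rule therefore has no preference for a single feature over a mixture of features.

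## Comparison to Earlier Models

Bayesian learners who sample from their posterior converge to their prior (7), and other Bayesian learners can amplify it (8). Any preference for compositionality is supplied through the hypothesis space and the prior. Brighton (9) explains why compositional languages are more stable than holistic ones. Our Theorem 4 shows that stability need not lead to emergence in polynomial time. Analyses of repeated distillation (6, 10, 11) describe the shrinkage of coefficients in a fixed basis. Ren et al. (11) also found experimentally that IL benefits greatly from discrete representations.

Refitting a linear map to its own thresholded output is the decision-directed method of blind equalization (12). Global convergence of its infinite-sample gradient dynamics is known for certain continuous sources (13), but binary sources produce false minima (14). In our setting the infinite-sample fixed points are the threshold functions whose weights can be taken to be their own correlations with the features. They include majorities and many others (15).

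We borrow several ideas. Amplification of the largest coordinate is familiar from independent component analysis (16), where a quadratic sample threshold also appears (17). Comparing a weak drift with sampling noise is standard for online learning (18). Sums of signs are unusually close to Gaussian when their weights are generic (19), and their concentration can be controlled by characteristic functions (20). The main new difficulty is that our weights are produced by a discontinuous iteration with spurious fixed points. We must prove that they remain generic for about $n/\ln n$ generations.

## Emergence of Compositional Language

Throughout, "with high probability" means with probability tending to 1 as $n\to\infty$.

**Theorem 1.** *Let $\alpha>2$, $\delta>0$ and $n\ln^3n\le D\le n^{O(1)}$. With high probability, the following hold from generation $(3/4+\delta)\,n/\ln n$ through generation $2^{n/2}$.*

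1. *All but $o(D)$ slots are morphemes and remain unchanged.*
2. *Every feature has a morpheme, so the language is expressive.*
3. *If also $\alpha>4$ and $D=n^{1+o(1)}$, the language is compositional.*

**Proof Sketch:** The first learner finds accidental correlations of order $m^{-1/2}$ between a slot and the features. Taking the sign turns them into a rule involving all features. After rescaling, each weight then evolves approximately by

$$z_j\mapsto z_j+z_j^3/3. \tag{2}$$

Hence $z_j^{-2}$ falls by about $2/3$ per generation. The largest weight starts with $z_j^{-2}\approx n/(2\ln n)$ and becomes large first. A near tie between two weights is unstable, and a near tie among three is rare. Once one weight dominates, thresholding removes the effect of the others entirely.

**The Requirement of Many Generations.** The constant $3/4$ is sharp, and the change is abrupt.

**Theorem 2.** *Let $\alpha>2$ and $\delta>0$, and fix a slot. With high probability, in every generation $2\le g\le(3/4-\delta)\,n/\ln n$, its correlation with each feature is $O(\sqrt{\ln n/n})$ and its memorized share is $1-2/\pi+o(1)$.*

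**Proof Sketch:** By Eq. 2 all weights are still small. The teacher therefore thresholds a nearly Gaussian quantity, and a linear fit explains a fraction $2/\pi$ of the result.

The situation after the transition is very different.

**Observation 3.** *There is a constant $C$ such that, for $Cn\le m\le n^{O(1)}$, with high probability all morphemes of a language are transmitted exactly for $2^{n/2}$ generations, with memorized share $O(m^{-2})$.*

**Proof:** Except with probability $2e^{-n}+m^22^{-n}$ per generation, the meanings heard are distinct and $X^TX\succeq mI/2$. If $y=\pm Xe_i$, then $w=\pm(e_i-\kappa(X^TX+\kappa I)^{-1}e_i)$. The correction has $\ell_1$ norm at most $2\kappa\sqrt n/m<1$, so it changes no sign. Also $\|y-Xw\|^2\le2\kappa^2/m$. ∎

Thus IL also ends the network's reliance on noncompositional inputs. Later learners get a morpheme right on all $2^n$ meanings after hearing polynomially many.

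**The Requirement of Sufficient Data.** A bottleneck wide enough to preserve morphemes can be much too narrow to create them.

**Theorem 4.** *Let $1<\alpha<2$ and $D\le n^{O(1)}$. There is $c>0$ such that, with high probability, in every generation $1\le g\le\exp(n^c)$ all correlations between slots and features have absolute value at most $\sqrt{n/m}$.*

**Proof Sketch:** Sampling noise increases the squared norm of the weights by order $n/m$. Normalization then shrinks each weight by a relative amount of the same order. This beats the cubic term in Eq. 2 for weights well below $\sqrt{n/m}$. Typical weights have size $n^{-1/2}$, which is far below this barrier exactly when $m\ll n^2$.

**The Benefit of Invention.** Theorem 1 obtains expressivity from redundant slots. A simple pressure against redundancy gives the shortest possible signals. Suppose that, after each generation has learned, any slot equal to an earlier slot or to its negative is replaced by a new uniformly random function. This rule makes no reference to features.

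**Theorem 5.** *Let $\alpha>4$ and $D=n$. Under this rule, with high probability there are a permutation $\pi$ and signs $s_1,\dots,s_n$ such that*

$$F_g(x)=(s_1x_{\pi(1)},\dots,s_nx_{\pi(n)})$$

*for all $x$ and all $2n^2\ln^2n\le g\le2^{n/2}$.*

**Proof Sketch:** Each invention develops into a morpheme for a random feature. Only duplicates are discarded, so all features are eventually collected.

**Limitations of the Mechanism.** The bottleneck, the discrete signals and the random start each play a part.

**Observation 6.** *Let $\alpha>2$.*

1. *If learners hear all meanings, the language never changes.*
2. *If they pass on real-valued outputs, then with high probability the direction of $w$ changes by $o(1)$ over $o(m)$ generations.*
3. *With high probability, a slot equal to $\operatorname{sgn}(x_1+x_2+x_3)$ persists for $\exp(n^c)$ generations, for some $c>0$.*

**Proof:** The first claim holds because learners fit exactly. In the second case $w_{g+1}=(I-\kappa(X^TX+\kappa I)^{-1})w_g$, so $\|w_g-w_1\|\le2\kappa g\|w_1\|/m$. In the third, Lemma S1 puts $w$ within $\ell_1$ distance $o(1)$ of $(\frac12,\frac12,\frac12,0,\dots,0)$, except with probability $\exp(-n^{c'})$. This changes no sign. ∎

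## Discussion

In this model compositionality arises from a learner that generalizes linearly, a channel that forces discrete choices, and a world of independent features. The bottleneck turns accidents into rules. Repeated thresholding then aligns each rule with one feature. The mechanism complements that of Jarvis et al. (6), since it needs neither depth nor early stopping.

Learnability alone does not predict the outcome. Majorities are transmitted perfectly but rarely evolve. Between $n$ and $n^2$ examples, morphemes are transmitted perfectly but do not evolve in polynomial time. Chains started from compositional and from random languages should therefore stay different over a wide range of bottleneck sizes, which can be tested experimentally.

Our results are asymptotic and concern linear learners with uniformly distributed binary features. The threshold may differ for other learners: small simulations with autoencoders favor a linear bottleneck (4). We do not settle $\alpha=2$, or whether the $o(D)$ exceptional slots actually occur for $2<\alpha\le4$.

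## Materials and Methods

All results are analytical. We reduce each slot to a Markov chain on its weights (*SI Appendix*, section A) and analyze one generation (B). We follow the chain while its weights are small (C) and until it becomes a morpheme (D). Section E proves Theorems 1, 2 and 5, and section F proves Theorem 4.

# SI Appendix

## A. Conventions and Reduction

Write $L=\ln n$, $\Sigma=X^TX/m$, and $\varphi,\Phi$ for the standard normal density and distribution function. Positive constants $c,C$ may change from line to line and depend on the fixed parameters.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-n^c)$ for large $n$. We write $U\prec s$, or $U=O_\prec(s)$, if for every $\delta'>0$ we have $|U|\le n^{\delta'}s$ w.o.p. Estimates are uniform in indices and in the teacher, so polynomially many can be imposed together. Exceptional events contribute negligibly to expectations of polynomially bounded variables.

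Besides the Hoeffding and Chernoff bounds, we use these standard facts (21, 22). Here $x$ is a uniform sign vector.

- *Berry–Esseen.* For unit $v$, $\sup_s|P(v\cdot x\le s)-\Phi(s)|\le C\|v\|_3^3$.
- *Hanson–Wright.* $x^TAx-\operatorname{tr}A\prec\|A\|_F$.
- *Sample covariance.* For $m\ge n$, $\|\Sigma-I\|\le C\sqrt{n/m}$ with probability at least $1-2e^{-n}$.
- *Local limit theorem.* A sum of $m$ signs divided by $\sqrt m$ takes each attainable value $|s|\le2L$ with probability $(2+o(1))\varphi(s)/\sqrt m$.
- *Azuma, after truncation.* A sum of $k\le n^{O(1)}$ polynomially bounded martingale differences, each conditionally $O_\prec(s)$ with $s\ge n^{-O(1)}$, is $O_\prec(s\sqrt k)$.

During $2^{n/2}$ generations, the probability that a meaning is drawn twice in the same or consecutive generations is $O(m^22^{-n/2})$. We may therefore study the following chain. The vector $w_1$ is given by Eq. 1 with $y$ uniform and independent of $X$. The vector $w_{g+1}$ is given by Eq. 1 with fresh $X$ and $y=\operatorname{sgn}(Xw_g)$. The actual slot differs from $\operatorname{sgn}(w_g\cdot x)$ on at most $m$ meanings, which changes correlations by at most $2m2^{-n}$.

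In the first generation put $Z=X^Ty/\sqrt m$. Its coordinates are independent normalized sums of $m$ signs, and $\sqrt m\,w_1=(\Sigma+\kappa I/m)^{-1}Z$. Hoeffding's inequality conditional on $X$ gives

$$\|\sqrt m\,w_1-Z\|_\infty\prec\sqrt{n/m}. \tag{S1}$$

## B. One Generation

Fix a teacher $f(x)=\operatorname{sgn}(z\cdot x)$ with $z\ne0$. Let $w$ be its pupil's weights and let $x^1,\dots,x^m$ be the meanings heard. Define

$$\mu=E[xf(x)],\qquad \xi(x)=f(x)-\mu\cdot x,\qquad \zeta=\frac1m\sum_sx^s\xi(x^s).$$

Then $E\zeta=0$. Bessel's inequality, the bound $\|\mu\|\|z\|\ge E|z\cdot x|\ge\|z\|/\sqrt3$, and Berry–Esseen applied to $|\mu_i|\le P(|z\cdot x|\le2|z_i|)$ give

$$1/\sqrt3\le\|\mu\|\le1,\qquad\|\mu\|_\infty\le C\|z\|_\infty/\|z\|. \tag{S2}$$

**Lemma S1.** *Put $\vartheta=(n/m)^{3/2}+1/m$.*

*(a) For fixed $v$, $v\cdot\zeta\prec\|v\|/\sqrt m$. Also $\|w-\mu-\zeta\|\prec n/m$ and $\|w-\mu\|\prec\sqrt{n/m}$.*

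*(b) $w_i-\mu_i\prec m^{-1/2}+|\mu_i|\vartheta$, and $Ew_i-\mu_i\prec|\mu_i|\vartheta+n/m^2$.*

**Proof.** (a) The summands of $v\cdot\zeta$ are independent, centered and $O_\prec(\|v\|/m)$. This gives the first claim, and hence $\|\zeta\|\prec\sqrt{n/m}$. Now use $w-\mu=(\Sigma+\kappa I/m)^{-1}(\zeta-\kappa\mu/m)$.

(b) Let $u$ be column $i$ of $X$ and let $X_0$ consist of the other columns. Put $K=X_0(X_0^TX_0+\kappa I)^{-1}X_0^T$ and $\Pi=I-K$. Eliminating the other weights from Eq. 1 gives

$$w_i=\frac{u^T\Pi y}{u^T\Pi u+\kappa}.$$

Write $y=d+Bu$, where the vector $d$ and the diagonal matrix $B$ depend only on $X_0$ and have entries in $\{0,\pm1\}$. The diagonal entries of $B$ are independent with mean $\mu_i$. They share a sign, because $f$ is monotone in $x_i$. Their average $\bar b$ thus satisfies $\bar b-\mu_i\prec m^{-1/2}$ and $E|\bar b|=|\mu_i|$.

W.o.p. every $K_{ss}$ equals $(n-1)/m+O(\vartheta)$. With $t=\operatorname{tr}\Pi+\kappa\ge m-n$, it follows that $\operatorname{tr}(\Pi B)/t=\bar b(1+O(\vartheta))$.

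Condition on $X_0$. Since $\|K\|_F\le\sqrt n$ and $u^Tu,\ u^TBu$ are constant, the centered variables $U=u^T\Pi u-\operatorname{tr}\Pi$ and $U'=u^T\Pi Bu-\operatorname{tr}(\Pi B)$ are $O_\prec(\sqrt n)$. Therefore

$$w_i=\frac{\operatorname{tr}(\Pi B)}t+\frac{u^T\Pi d}{t+U}+\frac{U'-U\operatorname{tr}(\Pi B)/t}{t}+O_\prec(n/m^2).$$

The second term is odd in $u$, so it is centered. The third is also centered, and both are $O_\prec(m^{-1/2})$. ∎

Let $Q(v)=\sum_j\sin^2v_j$. The function $\sqrt Q$ is 1-Lipschitz. In particular, for bounded $\|z\|$, polynomially large lower bounds on $Q(tz)$ need only be checked on a grid of $t$ with unit spacing. Call $z$ *nonresonant up to $T'$* if $Q(tz)\ge L^{3/2}$ for all $t\in[L,T']$.

**Lemma S2.** *Suppose $\|z\|=1+o(1)$, $\|z\|_\infty\le L^{-2}$, and $z$ is nonresonant up to $T'\in[n^{1/4},m]$. There are $\lambda=\sqrt{2/\pi}+o(1)$ and a function $h(s)=s+\sum_{k\ge1}\beta_ks^{2k+1}$, with $\beta_1=1/3+o(1)$ and $0\le\beta_k\le CL^{2k-2}$, such that*

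$$\mu_i=\lambda h(z_i)+O(L/T'),\qquad\|\mu\|\ge\lambda\|z\|-O(L^2/T'^2).$$

**Proof.** Let $\chi(t)=\prod_j\cos(tz_j)$. On $[0,L]$ it equals $\exp(-(1+o(1))t^2/2)$. Define

$$\lambda=\frac2\pi\int_0^L\chi(t)\,dt,\qquad h(s)=\frac2{\pi\lambda}\int_0^L\chi(t)\frac{\tan(ts)}t\,dt.$$

The claims about $\lambda$ and $\beta_k$ follow from the Taylor series of the tangent.

Put $\nu=L/T'$, $S=z\cdot x$ and $\tilde\mu=E[x(2\Phi(S/\nu)-1)]$. Fourier inversion gives

$$\tilde\mu_i=\frac2\pi\int_0^\infty e^{-\nu^2t^2/2}\sin(tz_i)\prod_{j\ne i}\cos(tz_j)\,\frac{dt}t.$$

On $[L,T']$ the product has modulus at most $e^{(1-L^{3/2})/2}$. Beyond $T'$ the Gaussian factor is at most $e^{-L^2/2}$ and keeps decaying. These ranges contribute less than any power of $1/n$. Removing the Gaussian factor on $[0,L]$ costs $O(\nu^2|z_i|)$. Hence $\|\tilde\mu-\lambda h(z)\|=O(\nu^2)$, with $h$ applied coordinatewise.

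The same three ranges give

$$|\mu_i-\tilde\mu_i|\le Ee^{-S^2/2\nu^2}=\frac\nu{\sqrt{2\pi}}\int_{\mathbb R}e^{-\nu^2t^2/2}\chi(t)\,dt=O(\nu).$$

Finally, $z\cdot\mu=E|S|\ge z\cdot\tilde\mu\ge\lambda\|z\|^2-O(\nu^2)$. ∎

For a parameter $0<\varepsilon<1/4$, put $T=mn^{-1/2-\varepsilon}$. The next lemma shows that sampling noise removes high-frequency resonances.

**Lemma S3.** *Suppose $\|z\|_\infty=o(\|z\|)$.*

*(a) For each fixed set $J$ of at least $\sqrt n$ coordinates, $\|\zeta_J\|^2\ge c|J|/m$ w.o.p.*

*(b) W.o.p., $Q(tw)\ge n^\varepsilon$ for all $t\in[\frac13n^\varepsilon\sqrt{m/n},\,3T]$.*

**Proof.** By Eq. S2 and Berry–Esseen for $\mu\cdot x$, there is $c>0$ with $P(|\xi|\le c)\le1/16$. The Paley–Zygmund inequality gives $P(|v\cdot x|\ge\|v\|/2)\ge3/16$. The centered variable $(v\cdot x)\xi$ therefore has variance at least $c\|v\|^2$. Its third absolute moment is at most $C\|v\|^3$. So, for small $\|v\|$,

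$$|Ee^{\mathrm i(v\cdot x)\xi}|\le e^{-c\|v\|^2}.$$

Let $b\in\mathbb R^J$ have independent coordinates equal to $0,2,-2$ with probabilities $\frac34,\frac18,\frac18$. For any $\theta\in\mathbb R^J$,

$$e^{-Q(\theta)}\le\prod_j(1-\tfrac12\sin^2\theta_j)=E_be^{\mathrm ib\cdot\theta}.$$

For fixed $\theta$ and $t=o(m/\sqrt n)$, independence of the $m$ examples now gives

$$Ee^{-Q(\theta+t\zeta_J)}\le E_be^{-ct^2\|b\|^2/m}\le e^{-c|J|\min(1,t^2/m)}.$$

Markov's inequality with $\theta=0$ and $t=\sqrt m$ proves (a).

For (b), take all coordinates and $\theta=t\mu$. W.o.p., $\sqrt{Q(t\mu+t\zeta)}\ge c\sqrt n\min(1,t/\sqrt m)\ge cn^\varepsilon$. Replacing $\mu+\zeta$ by $w$ costs $O_\prec(tn/m)$, which is smaller than the middle expression by a power of $n$. A union bound over the grid finishes the proof. ∎

## C. Generations with Small Weights

In sections C–E, let $\alpha>2$ and $0<\varepsilon<\min(\alpha-2,1)/20$. Put

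$$a=Z/\sqrt n,\qquad\eta=n^{2\varepsilon}\sqrt{n/m},\qquad r=n^{-1/2-\varepsilon}.$$

Then $\eta=o(r)$. Set $z(0)=a$ and $z(1)=\sqrt{m/n}\,w_1$, and let $h_0$ be the identity.

Call generation $g\ge1$ *diffuse* if:

- $|\|z(g)\|-1|\le L^{-1/4}$;
- $\|z(g)\|_\infty\le L^{-2}$;
- $z(g)$ is nonresonant up to $T$, or up to $n^{-\varepsilon}\sqrt m$ when $g=1$.

In that case Lemma S2 supplies $\lambda_g$ and $h_g$, and we set $z(g+1)=w_{g+1}/\lambda_g$. Let $\sigma$ be the first generation that is not diffuse, capped at $\lfloor0.8n/L\rfloor$. All martingales in this section are stopped at $\sigma$. For $g<\sigma$, define $\rho(g)$ by

$$z(g+1)=h_g(z(g))+\rho(g).$$

By Eq. S1 and Lemmas S1 and S2, $\rho_j(0)\prec m^{-1/2}$ and $\rho_j(1)\prec n^\varepsilon m^{-1/2}$. For $g\ge2$, $\rho_j(g)$ is a martingale difference of size $O_\prec(m^{-1/2})$ plus a remainder $O_\prec(n^{1/2+\varepsilon}/m)$. Since $m\ge n^2$, whenever $0\le g-k<g\le\sigma$,

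$$\Big\|\sum_{l=g-k}^{g-1}\rho(l)\Big\|_\infty\prec n^\varepsilon\sqrt{k/m}. \tag{S3}$$

In particular, these sums are at most $\eta$ w.o.p. Writing $\zeta(g)$ for the noise when the teacher is $z(g)$, we also have

$$\|\rho(g)-\zeta(g)/\lambda_g\|\prec n^{1+\varepsilon}/m\qquad(2\le g<\sigma). \tag{S4}$$

**Lemma S4.** *W.o.p., the nonresonance condition holds at every $1\le g\le\sigma$.*

**Proof.** We first track the small coordinates. Let $H_{g',g}=h_{g-1}\circ\dots\circ h_{g'}$. On the complex disc $|s|\le4/\sqrt n$ we have $h_l'(s)=1+O(1/n)$. There are at most $n/L$ factors, so $H_{g',g}'=1+O(1/L)$ on $|s|<3/\sqrt n$.

Suppose $|a_j|\le n^{-1/2}$. The difference $\Delta(l)=z_j(l)-H_{g',l}(z_j(g'))$ satisfies $\Delta(l+1)=\Delta(l)+\rho_j(l)+O(|\Delta(l)|/n)$. Induction with $g'=0$ and Eq. S3 keeps $|z_j|\le2/\sqrt n$. Summing with $g'=g-k$ then gives

$$z_j(g)=H_{g-k,g}(z_j(g-k))+\sum_{l=g-k}^{g-1}\rho_j(l)+O_\prec\Big(\frac kn\,n^\varepsilon\sqrt{k/m}\Big). \tag{S5}$$

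In particular, $z_j(g)=(1+O(1/L))a_j+O(\eta)$.

The maps $H_{g',g}$ are random, so we approximate them by a fixed family. Consider all functions holomorphic on $|s|<3/\sqrt n$ and real on the real axis, with $H(0)=0$ and $|H'-1|\le1/2$. By Cauchy's estimates, Taylor polynomials of degree $O(\alpha/\varepsilon)$ approximate them within $o(1/m)$ on $[-2r,2r]$, with polynomially bounded coefficients. The class therefore has a deterministic $1/m$-net $\mathcal H$ on this interval, consisting of $n^{O(1)}$ of its members.

Let $J=\{j:|a_j|\le r\}$. W.o.p. $|J|\ge cn^{1-\varepsilon}$. We cover the required frequencies with four ranges.

*(i) $L\le t\le10/r$.* Put $b=\min(n^{-1/2},1/t)$. By the local limit theorem and Chernoff's bound, w.o.p. for all such $b$ at least $cn^{3/2}b$ indices have $b/2\le|a_j|\le b$. For these, $z_j(g)=(1+o(1))a_j$. Thus

$$Q(tz(g))\ge cn^{3/2}b^3t^2\ge c\min(t^2,n^{1-\varepsilon}).$$

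*(ii) $10/r\le t\le n^{-2\varepsilon}\sqrt{m/g}$, with upper limit $n^{-\varepsilon}\sqrt m$ if $g=1$.* Fix $t$ and $H\in\mathcal H$. The set $\{s\in[-r,r]:|\sin(tH(s))|\ge1/2\}$ contains disjoint intervals of length at least $1/t$ and total length at least $cr$. The possible values of $a_j$ have spacing $2/\sqrt{mn}=o(1/t)$. So w.o.p. at least $cn^{1-\varepsilon}$ of the independent $a_j$ lie in this set.

Take a union bound over $\mathcal H$ and the grid of $t$. By Eqs. S3 and S5, or Eq. S1 if $g=1$, some $H\in\mathcal H$ has $t|z_j(g)-H(a_j)|=o(1)$ for all $j\in J$. Hence $Q(tz(g))\ge cn^{1-\varepsilon}$.

*(iii) $n^\varepsilon\sqrt{m/n}\le t\le T$, for $g\ge2$.* Apply Lemma S3(b) to the teacher $z(g-1)$.

*(iv) $n^{-2\varepsilon}\sqrt{m/g}\le t\le n^\varepsilon\sqrt{m/n}$.* This range is empty unless $g\ge n^{1-6\varepsilon}$. We use the noise of the last $k=\lceil\sqrt n\rceil$ generations,

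$$M=\sum_{l=g-k}^{g-1}\zeta_J(l)/\lambda_l.$$

For any unit vector $v$ determined by generation $g-k$, Azuma's inequality gives $v\cdot M\prec\sqrt{k/m}$. The same holds for partial sums, whose norms are therefore $O_\prec(\sqrt{k|J|/m})$. The cross terms in $\|M\|^2$ then form a martingale of size $O_\prec(k\sqrt{|J|}/m)$. Applying Lemma S3(a) to the diagonal terms gives $\|M\|^2\ge ck|J|/m$ w.o.p.

Fix $t$ and $H\in\mathcal H$. Let $\theta$ be $tH(z_J(g-k))$ reduced modulo $\pi$ into $[-\pi/2,\pi/2]^J$. It is determined by generation $g-k$. Since $\|tM\|_\infty\prec n^{\varepsilon-1/4}$, w.o.p.

$$Q(\theta+tM)\ge c\|\theta+tM\|^2\ge ct^2\Big(\|M\|^2-\frac{(M\cdot\theta)^2}{\|\theta\|^2}\Big)\ge\frac{ct^2k|J|}m,$$

where the subtracted term is omitted if $\theta=0$. Take a union bound over $\mathcal H$ and the grid. By Eqs. S4 and S5, some $H\in\mathcal H$ satisfies

$$\|z_J(g)-H(z_J(g-k))-M\|\prec n^{1/4+\varepsilon}\sqrt{k/m}.$$

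This is smaller than $\sqrt{k|J|/m}$ by a power of $n$. Hence $Q(tz(g))\ge ct^2k|J|/m\ge cn^{1/2-5\varepsilon}$. ∎

Let $Z_{(1)}\ge Z_{(2)}\ge\cdots$ be the ordered values $|Z_j|$, and put $\gamma=\max(n^{1+3\varepsilon}/\sqrt m,\ n^{-1.1})$. Call the start *good* if

$$Z_{(1)}\le L,\qquad Z_{(1)}-Z_{(2)}\ge\gamma,\qquad Z_{(1)}-Z_{(3)}\ge n^{-0.55}.$$

The feature attaining $Z_{(1)}$ is its *target*. Relabel features and reverse their signs so that $a_1\ge a_2\ge\dots\ge0$.

**Lemma S5.** *Fix $\delta>0$. W.o.p., a good start implies $\sigma=(3/2+o(1))\,n/Z_{(1)}^2\le(3/4+\delta)\,n/L$. Moreover, $z=z(\sigma)$ satisfies*

$$\|z\|=1+o(1),\quad L^{-2}\le z_1\le2L^{-2},\quad z_1-|z_2|\ge n^{-0.11},\quad\max_{j\ge3}|z_j|\le n^{-0.22}.$$

**Proof.** Put $v(g)=z(g)-\sum_{l<g}\rho(l)$ and $\tilde h_g(s)=h_g(s)-s$. Then $v(1)=a$, $\|v-z\|_\infty\le\eta$, and

$$v_j(g+1)=v_j(g)+\tilde h_g(z_j(g)).$$

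Coordinates with $a_j\le n^{-1/2}$ are controlled by Eq. S5. For the others, $v_j$ increases and

$$\frac{v_j(g+1)}{v_j(g)}=1+\frac{\tilde h_g(v_j)}{v_j}+O(\eta v_j)=1+(\tfrac13+o(1))v_j^2. \tag{S6}$$

Consequently,

$$v_j(g)^{-2}=a_j^{-2}-(\tfrac23+o(1))(g-1)\qquad(1\le g\le\sigma). \tag{S7}$$

For such $j\ge2$, the gap $v_1-v_j$ starts at no less than $\gamma/\sqrt n\ge n^\varepsilon\eta$. It never decreases, because $\tilde h_g$ is increasing. Hence $\eta v_1=o(v_1^2-v_j^2)$. Since all $\beta_k\ge0$, Eq. S6 shows that each generation multiplies $v_1/v_j$ by at least $1+(\frac13-o(1))(v_1^2-v_j^2)$.

It follows that $R_j=v_1^2/v_j^2-1$ is multiplied by at least $1+(\frac23-o(1))v_1^2$. Comparing with the growth of $v_1^2$ gives

$$R_j(g)\ge R_j(1)\big(v_1(g)^2/a_1^2\big)^{1-o(1)}\ge n^{1-o(1)}\,v_1(g)^2\,(Z_{(1)}-Z_{(j)}). \tag{S8}$$

For $j\ge3$ we obtain $v_j^2\le v_1^2/R_j\le n^{-0.45+o(1)}$. Also $z_1(\sigma)\le2L^{-2}$ by Eq. S6.

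We next control the norm. W.o.p. $\|a\|^2=1+O(n^{-1/3})$. Split the coordinates into three groups.

- If $Z_j^2\le\sqrt L$, Eqs. S5 and S7 give $z_j=(1+O(L^{-1/2}))a_j+O(\eta)$.
- If $\sqrt L<Z_j^2\le1.8L$, Eq. S7 and $\sigma\le0.8n/L$ give $v_j^2\le36a_j^2$. These $a_j^2$ sum to at most $1/L$ w.o.p.
- W.o.p. at most $n^{0.2}$ coordinates remain. By the preceding bounds they contribute $O(L^{-4}+n^{-0.24})$ to $\|z\|^2$ and to $\|a\|^2$.

Thus $\|z(\sigma)\|^2=1+O(L^{-1/2})$.

For each fixed $\delta'>0$, the local limit theorem gives $Z_{(1)}^2\ge(2-\delta')L$ w.o.p. Positivity in Eq. S7 then gives the upper bound on $\sigma$ and shows that the cap is not reached. The norm and nonresonance conditions both hold at $\sigma$, so necessarily $z_1(\sigma)>L^{-2}$. Eq. S7 now gives the asymptotic value of $\sigma$. Finally, Eq. S8 gives $R_2(\sigma)\ge n^{-0.1-o(1)}$, which implies the stated gap. ∎

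## D. Formation of a Morpheme

**Lemma S6.** *From any $z$ satisfying the four bounds of Lemma S5, w.o.p. the slot equals $x_1$ after $O(L^4)$ further generations.*

**Proof.** Rescale the teacher's weights to $(z_1,z_2,u)$ with $\|u\|=1$. Put

$$p=z_1+|z_2|,\qquad q=z_1-|z_2|,\qquad\omega=\|u\|_3^3\ge n^{-1/2}.$$

Initially $p\ge L^{-2}/2$, $q\ge n^{-0.12}$ and $\omega\le n^{-0.21}$. Fix a large constant $A$.

*One step.* Suppose $n^{-0.13}\le q\le A$ and $\omega\le n^{-0.2}$. We may take $z_2\ge0$. Let $S=\sum_{j\ge3}u_jx_j$, $\Psi=2\Phi-1$ and $\Lambda=\varphi(p)+\varphi(q)\ge\varphi(A)$. Conditioning on $x_1,x_2$ and applying Berry–Esseen gives

$$\mu_1+\mu_2=\Psi(p)+O(\omega),\qquad\mu_1-\mu_2=\Psi(q)+O(\omega). \tag{S9}$$

For $j\ge3$ we have $\mu_j=E[x_jG(S)]$, where $G(s)$ is the average of $\operatorname{sgn}(s+b)$ over $b=p,-p,q,-q$. Berry–Esseen for $S-u_jx_j$, followed by a Taylor expansion of $\Phi$, gives $\mu_j=\Lambda u_j+O(\omega)$.

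We also need a Euclidean error bound. Convolve $G$ with a centered Gaussian of standard deviation $\nu=\omega^{1/9}$ to obtain $G_\nu$. Berry–Esseen gives

$$E(G-G_\nu)^2(S)=O(\nu+\omega),\qquad EG_\nu'(S)=\Lambda+O(\nu^2+\omega/\nu).$$

Since $|G_\nu''|\le C/\nu^2$, we have $E[x_jG_\nu(S)]=u_jEG_\nu'(S)+O(u_j^2/\nu^2)$. Bessel's inequality and $\|u\|_\infty\le\omega^{1/3}$ now give $\|(\mu_j)_{j\ge3}-\Lambda u\|=O(\omega^{1/18})$.

By Lemma S1, $\|w-\mu\|\le n^{-1/2}\le\omega$ w.o.p. The pupil's last $n-2$ weights thus equal $\Lambda u$ up to an error that is $O(\omega)$ in $\ell_\infty$ and $O(\omega^{1/18})$ in $\ell_2$. By interpolation the error is $O(\omega^{1/3+1/27})$ in $\ell_3$. With primes denoting the pupil's values,

$$\omega'\le(1+O(n^{-c}))\,\omega,\qquad p'=(1+O(n^{-c}))\frac{\Psi(p)}\Lambda,\qquad q'=(1+O(n^{-c}))\frac{\Psi(q)}\Lambda. \tag{S10}$$

*Iteration.* We use three elementary inequalities.

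1. Always $\Psi(q)/\Lambda\ge\int_0^qe^{(q^2-s^2)/2}ds\ge q+q^3/3$.
2. For $p\le1$, we have $\Psi(p)/\Lambda\ge\Psi(p)/(\varphi(p)+\varphi(0))\ge p+cp^3$. Indeed, $\Psi(p)-p(\varphi(p)+\varphi(0))=\int_0^ps(p-s)(1-s^2)\varphi(s)\,ds$. By monotonicity, $\Psi(p)/\Lambda\ge1+c$ for $p\ge1$.
3. For $p\ge1$ and $q\le1/2$, we have $\Psi(q)/\Lambda\ge2q\varphi(q)/(\varphi(1)+\varphi(q))\ge1.1q$.

By Eq. S10 and the first inequality, the conditions $\omega\le n^{-0.2}$ and $q\ge n^{-0.13}$ persist for $L^5$ generations, unless $q$ exceeds $A$ first. By the second, $p$ reaches 1 within $O(L^4)$ generations and stays above it. By the third, $q$ reaches $1/2$ within $O(L)$ more. By the first, it then exceeds $A$ within $O(1)$ more.

*Exactness.* Let $d=P(\operatorname{sgn}(z\cdot x)\ne x_1)$ for the current teacher. Once $q>A$, Hoeffding's inequality gives $d\le2e^{-A^2/2}$. Bessel's inequality gives $\|\mu-e_1\|\le2\sqrt d$, so w.o.p. $\|w-e_1\|\le3\sqrt{\max(d,1/n)}$. An error by the pupil's rule requires $|(w-e_1)\cdot x|\ge1$. Hence

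$$d'\le2\exp\Big(-\frac1{18\max(d,1/n)}\Big).$$

For large $A$, the error at least halves in each generation until it is below $1/n$. One generation later it is at most $2e^{-n/18}$. The next learner w.o.p. hears only labels equal to $x_1$. By the proof of Observation 3, its slot equals $x_1$ everywhere. ∎

Along the trajectory described by Lemmas S5 and S6, **the target is always the unique feature with the largest absolute correlation with the slot.** Before $\sigma$, this follows from Lemma S2, since $z_1-|z_j|\ge n^\varepsilon\eta/2$ dominates the error there. While $q\le A$, Eq. S9 gives $\mu_1-|\mu_2|\ge cn^{-0.13}$ and $\mu_1\ge cL^{-2}$, while the other correlations are $O(\omega^{1/3})$. Afterwards $\mu_1=1-2d$ is close to 1.

## E. Proofs of Theorems 1, 2 and 5

**Lemma S7.** *(a) A start fails to be good with probability $O(L\gamma+L^2n^{-1.1})$.*

*(b) Given $X$ with $\|\Sigma-I\|\le L^{-2}$ and any feature $i$, the start is good with target $i$ with probability at least $c/(nL^{3/2})$.*

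**Proof.** (a) We have $P(Z_{(1)}>L)\le2ne^{-L^2/2}$. For $0\le s\le L$ and $m^{-1/2}\le b\le1$, the local limit theorem gives

$$P(s\le|Z_j|\le s+b)\le CLb\,P(|Z_j|>s).$$

Break ties with independent continuous marks and condition on the $(k+1)$th largest value and its mark. The $k$ larger ones are then independent draws conditioned to exceed it. Hence

$$P(Z_{(1)}\le L,\ Z_{(1)}-Z_{(k+1)}\le b)\le(CLb)^k.$$

Apply this with $(k,b)=(1,\gamma)$ and $(2,n^{-0.55})$.

(b) Let $\tau^2=2\ln(nL)$. Given $X$, each $Z_i$ is still a normalized sum of $m$ signs, so $P(\tau\le Z_i\le L\mid X)\ge c/(nL^{3/2})$. For $j\ne i$, Hoeffding's inequality gives

$$P(Z_i\pm Z_j\ge2\tau-1/\tau\mid X)\le\exp\Big(-\frac{(2\tau-1/\tau)^2}{4(1+L^{-2})}\Big)\le\frac C{n^2L^2}.$$

Summing over $j$ and both signs costs $O(1/(nL^2))$. On the remaining event, $\tau\le Z_i\le L$ and every other $|Z_j|$ is at most $\tau-1/\tau$. Such a start is good. ∎

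**Proof of Theorem 1.** Apply Lemmas S5 and S6 to all $D$ slots, with $\delta/2$ in place of $\delta$. W.o.p. every slot with a good start becomes a morpheme for its target by generation $(3/4+\delta)n/L$. Observation 3 preserves it.

Lemma S7(a) and Markov's inequality give claim 1. Given the first sample $X$, the starts are independent. By Lemma S7(b), the probability that some feature is the target of no good start is at most $n\exp(-cL^{3/2})+2e^{-n}$. This gives claim 2. For claim 3, also choose $\varepsilon<(\alpha-4)/6$. Then $D(L\gamma+L^2n^{-1.1})\to0$, so all starts are good with high probability. ∎

**Proof of Theorem 2.** With high probability the start is good and $Z_{(1)}^2\le2L$. The latter fails with probability $O(L^{-1/2})$, by the local limit theorem and a union bound.

For $g\le(3/4-\delta)n/L$, Lemma S5 and Eq. S7 give $g<\sigma$ and $v_1(g)^{-2}\ge\delta n/(2L)$. Eq. S2 then bounds the correlations. For $g\ge2$ we have $\|w_g\|^2=\lambda_{g-1}^2\|z(g)\|^2=2/\pi+o(1)$. By Eq. 1, the memorized share is

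$$1-w_g^T\Sigma w_g-2\kappa\|w_g\|^2/m=1-2/\pi+o(1).\qquad∎$$

**Proof of Theorem 5.** Choose $\varepsilon<(\alpha-4)/6$. An *attempt* is the evolution of a slot from a fresh random function, continued as though it were never replaced. Order attempts by starting generation and then by slot. Let $N=\lceil nL^3\rceil$.

Each attempt begins with fresh meanings and independent labels, so Lemmas S5–S7 apply conditionally on the past. With high probability, all attempts that occur among the first $N+n$ have good starts and follow the trajectory of sections C and D. By Lemma S7(b), applied successively, the probability that $N$ attempts occur and miss some target is $o(1)$.

By the remark after Lemma S6, slots that agree up to sign have the same target. The earliest of them is kept, so replacement never removes a feature from the set of current targets. Once that set contains all $n$ features, the $n$ slots have distinct targets and replacement stops. This happens within $N+n$ attempts.

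Until then, two slots share a target. Within $n/L$ generations either a replacement occurs, or both become morphemes for that target, which forces one. Replacement therefore stops within $Nn/L$ generations. After $n/L$ more, the slots are morphemes for distinct features. Observation 3 preserves them. ∎

## F. Proof of Theorem 4

Let $1<\alpha<2$, $\varepsilon=(2-\alpha)/8$ and $b=n^{-\varepsilon}\sqrt{n/m}$. In this section, $\ll$ means smaller by a power of $n$. We have

$$n^{-1/2}\ll b,\qquad L/T\ll bn/m,\qquad b^2+\vartheta+L^2/T^2\ll n/m.$$

Let $u_g=w_g/\|w_g\|$. By Eq. S2, it suffices to show that $\|u_g\|_\infty\le b$ throughout. Eqs. S1 and S2 and Lemma S1 give $\|u_1\|_\infty,\|u_2\|_\infty\prec n^{-1/2}$.

*Nonresonance.* If $\|u_g\|_\infty\le b$, then $Q(tu_g)\ge t^2/2$ for $t\le1/b$. If $\|u_{g-1}\|_\infty\le b$, Lemma S3(b) covers $1/b\le t\le T$ w.o.p. Thus each $u_g$ with $g\ge2$ is w.o.p. nonresonant up to $T$, as long as the bound $b$ has not been crossed.

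*Drift.* Fix a unit teacher $u$ that is nonresonant up to $T$ and has $\|u\|_\infty\le b$. Lemma S2 gives

$$|\mu_i|/\|\mu\|\le|u_i|+o(bn/m). \tag{S11}$$

Put $\Delta=w-\mu$ and $V=(2\mu\cdot\Delta+\|\Delta\|^2)/\|\mu\|^2$. The pupil's normalized weights are

$$u_i'=\frac{\mu_i+\Delta_i}{\|\mu\|\sqrt{1+V}}.$$

Since $m^{-1/2}\le n/m$, Lemma S1(a) gives $V\prec n/m$. Lemmas S1(a) and S3(a) give $E\|\Delta\|^2\ge cn/m$. Lemma S1(b) gives $|\mu\cdot E\Delta|\prec\vartheta+n^{3/2}/m^2\ll n/m$. Hence $EV\ge cn/m$.

Expanding the square root and using Lemma S1(b) again,

$$Eu_i'=\frac{\mu_i}{\|\mu\|}\Big(1-\frac{EV}2\Big)+O_\prec\Big(b\vartheta+\frac n{m^{3/2}}\Big),\qquad u_i'-Eu_i'\prec s,$$

where $s=m^{-1/2}+bn/m$. The error in the mean is $\ll bn/m$, and $s\ll b\sqrt{n/m}$.

By Eq. S11, $|u_i'|\le|u_i|+o(b)$ w.o.p. If $|u_i|\ge b/2$, Lemma S2 gives $|\mu_i|\ge cb$, so the coordinate keeps its sign w.o.p. In that case

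$$E|u_i'|\le|u_i|-cbn/m,\qquad|u_i'|-E|u_i'|\prec s.$$

*No crossing.* To exceed $b$, a coordinate must first enter $(b/2,3b/4]$ in absolute value and then remain above $b/2$. Start at such an entry. Stop when the coordinate returns to $[0,b/2]$, when any coordinate exceeds $b$, or when nonresonance fails.

By Azuma's inequality, w.o.p. its absolute value after each $k\le m$ steps up to that time is at most

$$\frac{3b}4-\frac{ckbn}m+o\Big(b\sqrt{kn/m}\Big).$$

This is less than $b$ for every $k$, and it is negative at $k=m$. The excursion therefore ends within $m$ generations without this coordinate crossing $b$.

Each exceptional event above has probability at most $\exp(-n^{c_0})$, for one constant $c_0>0$. A union bound over slots, coordinates and the first $\exp(n^{c_0/2})$ generations completes the proof. ∎
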